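# BPR Provably Ranks Graphs That Laplacian Contrastive Learning Cannot

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph recommenders are usually trained with the Bayesian personalized ranking (BPR) loss. For unit-norm embeddings, Yang, Zhang, Guo and Huang placed this loss between two versions of the single-view contrastive loss COLES and concluded that the two are interchangeable. A comparison of loss values leaves open whether the minimizers rank items alike.

We show that they do not, even on typical, nearly regular graphs and in unlimited dimension. Take a random graph with $n$ users, $n$ items and mean degree $n^\alpha$. Every BPR minimizer has training AUC $1-o(1)$ if $\alpha<4/7$, and $1/2+o(1)$ if $\alpha>4/7$. With its negative coefficient matched to the degree, COLES is already at chance for $\alpha>2/5$. Arbitrary reweighting of the Laplacians raises the attainable exponent to exactly $1/2$, which still falls short of BPR.

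## 1 Introduction

A graph recommender such as LightGCN [2] embeds users and items and scores each pair by an inner product. It is trained with the BPR loss [3], which asks observed items to outscore unobserved ones. Single-view graph contrastive learning (GCL), in the form of COLES [4], minimizes a difference of two Laplacian quadratic forms.

Yang et al. [1] bound BPR above and below by COLES losses whose negative coefficients depend on the largest and smallest degree. Their bounds are closest on nearly regular graphs. The natural strengthening is a statement about trained models: *on such graphs, does COLES rank well whenever BPR does? If not, can better weights repair it?* Both answers are negative.

***On random graphs of degree between $n^{2/5}$ and $n^{4/7}$, BPR orders almost every training triple correctly, while COLES does no better than a coin.***

Our contributions are as follows.

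- We prove that every minimizer of degree-matched COLES is at chance above degree $n^{2/5}$.
- We find the exact exponent, $1/2$, for the whole class of Laplacian losses, even when the weights are chosen after seeing the graph.
- We find the exact exponent, $4/7$, for BPR.

**Outline.** Section 2 discusses earlier work, and Section 3 defines the model and the losses. Section 4 states the results, whose proofs are in Appendix A.

## 2 Related Work

**Recommendation and contrastive losses.** Besides [1], Wang et al. [5] relate BPR to alignment and uniformity. Long and Servedio [6] give a three-point example on which a linear loss classifies at chance. Rudin and Wang [7] construct distributions on which convex ranking surrogates fail. Arvanitakis et al. [8] prove that triplet accuracy collapses when the dimension is too small. Our graphs are typical and our dimension is unrestricted, so the separation comes from the losses alone.

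**Random semidefinite programs.** With unit norms, a Laplacian loss is a semidefinite program of Max-Cut type, and so has a solution of rank $O(\sqrt n)$ [9]. For Gaussian weights, Hastings [10] and Aspelmeier and Moore [11] predicted rank $n^{2/5}$. Bhardwaj and Narayanan [12] conjecture this scaling for unweighted random graphs, and [13] obtains the asymptotic rank in a random-matrix model. The exponent $2/5$ therefore comes from this literature, although we use none of these results on random ranks. To our knowledge, its consequence for ranking on sparse graphs, the BPR exponent $4/7$ and the separation are new.

**Techniques.** Building a feasible solution by normalizing a top spectral subspace follows Montanari and Sen [14]. Lemma A.5 adapts the no-gaps idea of Rudelson and Vershynin [15]. The sign-pattern and Rademacher arguments follow [16, 17]. The spectral input is from [18, 19].

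## 3 Preliminaries

Fix $\alpha\in(0,1)$, and put $d=n^\alpha$ and $p=d/n$. The interaction matrix $R\in\{0,1\}^{n\times n}$ has independent Bernoulli($p$) entries. User $u$ has neighbor set $\mathcal N_u$ and degree $d_u$, and there are $m$ edges. "W.h.p." means with probability tending to one.

### 3.1 LightGCN and BPR

The encoder in [1] multiplies a free embedding table by a multiple of $\sum_{l=0}^{L-1}\tilde A^l$, where $\tilde A$ is the normalized adjacency matrix. This matrix is invertible for odd $L$, so we optimize directly over the output $E=(e_x)$. The matrices $U$ and $V$ hold the user and item rows, and $Y=UV^T$ holds the scores $y_{ui}$.

Draw a uniform edge $(u,i)$ and a uniform item $j\notin\mathcal N_u$. We write $\mathbb E$ and $\mathbb P$ for this draw, and set $\Delta=y_{ui}-y_{uj}$. With $\ell(t)=\ln(1+e^{-t})$,
$$\mathcal L_{\rm BPR}=\mathbb E\,\ell(\Delta),\qquad \mathrm{AUC}=\mathbb P(\Delta>0)+\tfrac12\mathbb P(\Delta=0).$$

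### 3.2 COLES and Laplacian losses

Averaged over the negative samples, the COLES loss is
$$\mathcal L_{\rm COLES}=\sum_u\Big(\sum_{i\in\mathcal N_u}\|e_u-e_i\|^2-\frac{\beta_u}{n-d_u}\sum_{j\notin\mathcal N_u}\|e_u-e_j\|^2\Big).$$
We call it *degree-matched* if $\beta_u=d_u$ for all $u$, or $\beta_u=d$ for all $u$. For unit vectors, the first choice is the linearization of BPR at $\Delta=0$, up to an affine change. The second is the lower-bound coefficient of [1] for a regular graph.

A *Laplacian loss* is any $\mathcal L_w=\sum_{x<y}w_{xy}\|e_x-e_y\|^2$ with real weights on pairs of nodes. This covers every coefficient $\beta$, every degree normalization, and every fixed set of sampled or mined negatives.

## 4 Theoretical Analysis

We keep the normalization of [1] and remove any bottleneck in dimension.

**Assumption 4.1.** The embeddings are unit vectors in $\mathbb R^{2n}$.

Thus every positive semidefinite Gram matrix with unit diagonal is available.

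### 4.1 The limit of COLES

**Theorem 4.2.** *If $\alpha>2/5$, then w.h.p. every minimizer of a degree-matched COLES loss has $\mathrm{AUC}=1/2+o(1)$.*

### 4.2 The limit of all Laplacian losses

**Theorem 4.3.** *The following hold w.h.p.*

*(a) Let $\alpha>1/2$. Simultaneously for all $w$, the loss $\mathcal L_w$ has a minimizer with $\mathrm{AUC}=1/2+o(1)$. For Lebesgue-almost every $w$, all minimizers have this property.*

*(b) Let $\alpha<1/2$. There is a nonempty open set of $w$ for which all minimizers have $\mathrm{AUC}=1$.*

The exceptional weights in (a) are unavoidable. A BPR minimizer also minimizes the linearization of BPR at its own Gram matrix, which is a Laplacian loss. Part (a) says that even this loss has another minimizer that ranks at chance.

### 4.3 The threshold of BPR

**Theorem 4.4.** *W.h.p., every minimizer of $\mathcal L_{\rm BPR}$ has $\mathrm{AUC}=1-o(1)$ if $\alpha<4/7$, and $\mathrm{AUC}=1/2+o(1)$ if $\alpha>4/7$.*

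The limiting AUC guaranteed by minimizing each loss is therefore:

| | $2/5<\alpha<1/2$ | $1/2<\alpha<4/7$ | $4/7<\alpha<1$ |
|---|---|---|---|
| Degree-matched COLES | 1/2 | 1/2 | 1/2 |
| Best Laplacian loss | 1 | 1/2 | 1/2 |
| BPR | 1 | 1 | 1/2 |

The exponents have a heuristic explanation. Spread the embedding over the top $k$ singular directions of the centered interaction matrix. An edge then gains about $2/\sqrt d$ in score, against noise $1/\sqrt k$, so ranking needs $k\gg d$.

The mean margin loses a fraction $(k/n)^{2/3}$ from using lower singular values, and a fraction $1/k$ from normalization. COLES sees only the mean, and balancing the two losses as in [11] gives $k=n^{2/5}$. BPR also pays for the variance of the margin. It balances $d^{-1/2}(k/n)^{2/3}$ against $1/k$, which gives $k=n^{2/5}d^{3/10}$. This exceeds $d$ exactly when $d<n^{4/7}$.

## 5 Conclusion

The comparison in [1] cannot be upgraded to an equivalence of rankings, and no choice of Laplacian weights closes the gap.

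We do not prove that degree-matched COLES succeeds below $n^{2/5}$, so only the exponents $1/2$ and $4/7$ are shown to be sharp. Our results concern global minimizers on the training graph, and they do not cover the nonlinear regularizers added in the experiments of [1]. They are also consistent with those experiments. For the three recommendation datasets used there, $\ln(\text{mean user degree})/\ln(\#\text{users})$ is about $0.38$, $0.22$ and $0.13$.

## References

[1] W. Yang, S. Zhang, J. Guo, Z. Huang. Your graph recommender is provably a single-view graph contrastive learning. arXiv:2407.17723.

[2] X. He et al. LightGCN. SIGIR 2020.

[3] S. Rendle et al. BPR: Bayesian personalized ranking from implicit feedback. UAI 2009.

[4] H. Zhu, K. Sun, P. Koniusz. Contrastive Laplacian eigenmaps. NeurIPS 2021.

[5] C. Wang et al. Towards representation alignment and uniformity in collaborative filtering. arXiv:2206.12811.

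[6] P. Long, R. Servedio. The perils of being unhinged. arXiv:2112.04590.

[7] C. Rudin, Y. Wang. Direct learning to rank and rerank. arXiv:1802.07400.

[8] D. Arvanitakis, V. Chatziafratis, Y. Luo. Provable accuracy collapse in embedding-based representations under dimensionality mismatch. arXiv:2605.03346.

[9] G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. Math. Oper. Res., 1998.

[10] M. Hastings. Ground state and spin-glass phase of the large-N infinite-range spin glass via supersymmetry. J. Stat. Phys., 2000.

[11] T. Aspelmeier, M. Moore. Generalized Bose–Einstein phase transition in large-m component spin glasses. Phys. Rev. Lett., 2004.

[12] A. Bhardwaj, V. Narayanan. Optimal solution ranks in the Max-Cut semidefinite relaxation. arXiv:2610.34324.

[13] Optimal rank and stability of random semidefinite programs. arXiv:2612.48601.

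[14] A. Montanari, S. Sen. Semidefinite programs on sparse random graphs and their application to community detection. STOC 2016.

[15] M. Rudelson, R. Vershynin. No-gaps delocalization for general random matrices. GAFA, 2016.

[16] N. Srebro, N. Alon, T. Jaakkola. Generalization error bounds for collaborative prediction with low-rank matrices. NIPS 2004.

[17] N. Srebro, A. Shraibman. Rank, trace-norm and max-norm. COLT 2005.

[18] X. Ding, F. Yang. A necessary and sufficient condition for edge universality at the largest singular values of covariance matrices. arXiv:1607.06873.

[19] J. Y. Hwang, J. O. Lee, K. Schnelli. Local law and Tracy–Widom limit for sparse sample covariance matrices. arXiv:1806.03186.

## Appendix A: Proofs

### A.1 Notation and spectral input

All estimates hold w.h.p. We write $a\prec b$, or $a=O_\prec(b)$, if for every $\epsilon>0$, w.h.p. $|a|\le n^\epsilon b$ simultaneously over all indices. Let $J$ be the all-ones matrix, and put
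$$s=\sqrt{d(1-p)},\quad W=\frac{R-pJ}{s},\quad H=\begin{pmatrix}0&W\\W^T&0\end{pmatrix},\quad G(z)=(H-z)^{-1}.$$
Let $m_{sc}$ be the Stieltjes transform of the semicircle law on $[-2,2]$. Call $\eta=o(1)$ *admissible* if $\eta\ge n^c(d^{-1}+n^{-2/3})$ for some fixed $c>0$. Given $\eta$, set
$$k=n\eta^{3/2},\qquad \rho^2=1/k+1/d.$$

**Lemma A.1** ([18, Lemma 3.11]; [19, Proposition 2.13, Theorem 2.9 and (2.29)]). *For admissible $\eta$, fixed $a\in\mathbb R$, fixed $b>0$, and $z=2-a\eta+\mathrm ib\eta$,*
$$\max_{x,y}|G_{xy}(z)-\delta_{xy}m_{sc}(z)|\prec d^{-1/2}+\sqrt{\eta/k},\qquad \|W\|\le2+O_\prec(d^{-1}+n^{-2/3}).$$

These are the cited results for aspect ratio one, sparsity parameter $\sqrt d$ and spectral parameter $z^2$.

The first error is $o(\sqrt\eta)$, and $\|W\|\le 2+\eta$. Also $m_{sc}(z)=-1+o(1)$ and $\operatorname{Im}m_{sc}(z)=O(\sqrt\eta)$. Writing $T=(2-H)/\eta$, we obtain
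$$(1+T^2)^{-1}=\eta\operatorname{Im}G(2+\mathrm i\eta)\ \text{ has diagonal entries }O(k/n)\text{ and trace }O(k).\tag{1}$$
The same bounds follow for the spectral projector of $H$ on $[2-C\eta,\infty)$, for any fixed $C$.

Put $\Pi=I-J/n$, $\mu(E)=\mathbb E\Delta$ and $v(E)=\langle W,Y\Pi\rangle/n$. The nuclear norm of $Y$ is at most $\|U\|_F\|V\|_F=n$, so $v(E)\le\|W\|$.

**Lemma A.2.** *Uniformly in $E$, we have $\mu(E)=\kappa\,(v(E)+O(n^{-1/2}))$, where $\kappa=(1+o(1))/\sqrt d$ does not depend on $E$. A minimizer of COLES with $\beta_u=d_u$ maximizes $v$ up to $O(n^{-1/2})$. For $\beta_u=d$, the last statement holds with $\Pi$ replaced by $I-pJ/n$.*

*Proof.* All degrees are $d+O(\sqrt{d\ln n})$. Directly,
$$m\mu=\sum_u\frac n{n-d_u}\sum_i\Big(R_{ui}-\frac{d_u}n\Big)y_{ui}.$$
The matrix $(R_{ui}-d_u/n)$ is $sW\Pi$, and the row factors are $(1+O(n^{-1/2}))/(1-p)$. This proves the first claim. For $\beta_u=d_u$, we have $\mathcal L_{\rm COLES}=-2m\mu$.

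For $\beta_u=d$, the coefficient of $-2y_{ui}$ in the loss is
$$\frac{n-d_u+d}{n-d_u}\Big(R_{ui}-\frac d{n-d_u+d}\Big).$$
The row factors obey the same estimate. The bracket is the $(u,i)$ entry of $sW(I-pJ/n)$ plus $O(p^2\ln n/n)$. The matrix of these errors has norm $O(sn^{-1/2})$. ∎

### A.2 A near-optimal embedding

Let
$$\varphi_b(t)=\frac b{t^2+b^2}-\frac b{t^2+4b^2}=\frac{3b^3}{(t^2+b^2)(t^2+4b^2)}.$$
A *profile* is a fixed finite sum $f(t)=\sum_lc_l\varphi_b(t-a_l)$ with $b,c_l>0$. Put $c_f=\pi^{-1}\int_0^\infty f(t)\sqrt t\,dt$.

**Lemma A.3.** *Let $f$ be a profile, let $\eta$ be admissible, and put $X=2n\,f(T)/\operatorname{tr}f(T)$. Let $E^\circ$ be $X^{1/2}$ with its rows normalized, and let $Y^\circ$ be its score matrix. Then, uniformly in all indices:*

1. *$f(T)_{xx}=(c_f+o(1))\eta^{3/2}$, so $X_{xx}=1+o(1)$ and $\|Y^\circ\|=O(n/k)$.*
2. *$y^\circ_{ui}=2R_{ui}/\sqrt d+o(d^{-1/2})+O_\prec(k^{-1/2})$.*
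3. *For either choice of $\Pi$, $\;2-v(E^\circ)=\frac1{2n}\operatorname{tr}((2-H)X)+O_\prec(\rho\sqrt\eta+\rho^2)$. The trace term is $O(\eta)$.*

*Proof.* (1) We have
$$\varphi_b(T-a)=\eta\operatorname{Im}\big[G(2-a\eta+\mathrm ib\eta)-\tfrac12G(2-a\eta+2\mathrm ib\eta)\big].\tag{2}$$
By Lemma A.1, $f(T)_{xx}$ is within $o(\eta^{3/2})$ of the semicircle average of $f((2-\lambda)/\eta)$. That average is $(c_f+o(1))\eta^{3/2}$. Boundedness of $f$ gives the norm bound.

(2) Let $G^{(x)}$ be the resolvent with node $x$ deleted. Let $h_x$ be column $x$ of $H$ without its diagonal entry; it is independent of $G^{(x)}$. We use the standard identities
$$G^{(x)}_{yy'}=G_{yy'}-\frac{G_{yx}G_{xy'}}{G_{xx}},\qquad G_{xy}=-G_{xx}(G^{(x)}h_x)_y,\qquad \sum_y|G_{xy}|^2=\frac{\operatorname{Im}G_{xx}}{\operatorname{Im}z}.$$
They show that $G^{(x)}$ also satisfies the entrywise bound of Lemma A.1, and that $\sum_{y\ne x}|G^{(x)}_{yy}-G_{yy}|=O(\eta^{-1/2})$. Now
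$$G_{ui}=-G_{uu}\Big(W_{ui}G^{(u)}_{ii}+\sum_{j\ne i}W_{uj}G^{(u)}_{ji}\Big).$$
Given $G^{(u)}$, the sum has independent centered terms and variance $O(1/(n\sqrt\eta))=O(\eta/k)$. Bernstein's inequality bounds it by $O_\prec(\sqrt{\eta/k}+1/d)$.

Moreover $G_{uu}G^{(u)}_{ii}=m_{sc}^2+o(\sqrt\eta)$ and $\operatorname{Im}(m_{sc}^2)=(-2+o(1))\operatorname{Im}m_{sc}$. Hence
$$\operatorname{Im}G_{ui}=2W_{ui}\operatorname{Im}m_{sc}+o(\sqrt{\eta/d})+O_\prec(\sqrt{\eta/k}).$$
Insert this in equation (2), normalize, and use $W_{ui}=R_{ui}/\sqrt d+o(d^{-1/2})$.

(3) We first sharpen the diagonal estimate. With $B=\operatorname{Im}G^{(x)}\succeq0$, Schur's formula gives
$$\operatorname{Im}G_{xx}=|G_{xx}|^2(\operatorname{Im}z+h_x^TBh_x).$$
The two diagonal blocks of $G$ have equal trace, because $W$ is square. So the conditional mean of $h_x^TBh_x$ is $\frac1{2n}\operatorname{tr}\operatorname{Im}G+O(\eta/k)$.

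On the event that $B$ has diagonal $O(\sqrt\eta)$, we have $\|B\|_F^2\le\|B\|\operatorname{tr}B=O(n/\sqrt\eta)$. The conditional variance is then at most
$$\frac1{ns^2}\sum_yB_{yy}^2+\frac2{n^2}\|B\|_F^2=O(\eta\rho^2).$$
Also $|G_{xx}|^2=|m_{sc}|^2+O_\prec(\rho)$. By Markov's inequality, the numbers $\operatorname{Im}G_{xx}$ have mean squared deviation $O_\prec(\eta\rho^2)$ from a common value. The $X_{xx}$ average to one, so equation (2) gives $\sum_x(X_{xx}-1)^2\prec n\rho^2$. Therefore $\|E^\circ-X^{1/2}\|_F^2\prec n\rho^2$.

Since $|t|f(t)=O(1/(1+t^2))$, estimate (1) gives $\operatorname{tr}(|2-H|X)=O(n\eta)$. Let $M=(2+\eta)I-H$, so that $0\preceq M\preceq5I$. The triangle inequality for $\|M^{1/2}\,\cdot\,\|_F$ yields
$$\langle M,E^\circ E^{\circ T}\rangle=\langle M,X\rangle+n\,O_\prec(\rho\sqrt\eta+\rho^2).$$
Both Gram matrices have trace $2n$, which proves the claim with $\Pi$ replaced by $I$. Finally, $WJ/n$ has rank one and norm at most $3$. Inserting $\Pi$ therefore changes $v$ by at most $3\|Y^\circ\|/n=O(1/k)$. ∎

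If $\alpha<4/7$, we can choose $g$ with $\alpha/2<g<\min\{\alpha,2(1-\alpha)/3\}$. Then $\eta=n^{-g}$ is admissible, $k/d$ is polynomially large, and $\eta\sqrt d$ is polynomially small. With $f=\varphi_1$ we obtain
$$y^\circ_{ui}=2R_{ui}/\sqrt d+o(d^{-1/2}),\qquad v(E^\circ)\ge\|W\|-o(d^{-1/2}).\tag{3}$$

### A.3 Two lemmas for ranking at chance

Let $\mathbb E_0,\mathbb P_0$ refer to independent uniform $u,i,j$. Let $\mathbb E_1$ refer to a uniform edge $(u,i)$ and an item $j$ uniform over all items.

**Lemma A.4.** *Let $\psi$ be a deterministic $\Lambda$-Lipschitz function with $\psi(0)=0$. Uniformly over all embeddings,*
$$\tfrac m{nd}\,\mathbb E_1\psi(\Delta)=\mathbb E_0\psi(\Delta)+O_\prec(\Lambda/\sqrt d).$$
*Consequently, if $\mathbb P_0(|\Delta|\le n^c/\sqrt d)=o(1)$ for a fixed $c>0$, then $\mathrm{AUC}=1/2+o(1)$.*

*Proof.* Fix $j$. The matrix $(y_{ui}-y_{uj})_{u,i}$ has nuclear norm at most $2n$. By symmetrization and the contraction principle, the expectation of
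$$\sup_E\Big|\sum_{u,i}(R_{ui}-p)\psi(y_{ui}-y_{uj})\Big|$$
is at most $8\Lambda n$ times the expected norm of $R$ with independent random signs on its entries. That expected norm is $O(\sqrt{d\ln n})$ by the matrix Bernstein inequality. Sum over $j$, divide by $n^2d$, and apply Markov's inequality.

For the consequence, take $\psi(t)=\min\{(\pm t)_+\sqrt d/n^c,1\}$. The law of $\Delta$ under $\mathbb P_0$ is symmetric, and the laws behind $\mathbb E$ and $\mathbb E_1$ differ by $O(p)$ in total variation. Hence $\mathbb P(\Delta>0)$ and $\mathbb P(\Delta<0)$ are both at least $1/2-o(1)$. ∎

It remains to rule out near-ties among the scores.

**Lemma A.5.** *Let $\theta=\theta_n\to0$ and fix $\gamma\in(0,1)$. W.h.p., for every unit $x\in\mathbb R^n$ with $\|x\|_\infty\le\sqrt p/\ln n$ and $\|W^Tx\|^2\ge4-\theta^2$, at most $\gamma n^2$ pairs $(i,j)$ satisfy $|(W^Tx)_i-(W^Tx)_j|\le\theta/\sqrt n$.*

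*Proof.* Increasing $\theta$ strengthens the claim, so assume $\theta\ge1/\ln n$. Partition the unordered pairs of items into at most $n$ matchings. For a pair $l=\{i,j\}$, put
$$D_l=(W_{\cdot i}-W_{\cdot j})/\sqrt2,\qquad A_{ul}=|R_{ui}-R_{uj}|.$$
Within a matching, $A$ has independent Bernoulli entries of mean $p'=2p(1-p)$. By Lemma A.1, estimate (1) and the matrix Bernstein inequality, we may assume that:

- $\|W\|^2\le4+\theta^2$;
- $WW^T$ has $O(n\theta^{3/2})=o(n)$ eigenvalues above $4-\theta$;
- $\|A-p'J\|=O(\sqrt{d\ln n})$ for every matching.

A violating $x$ yields a set $S$ of $q=\lceil\gamma n/3\rceil$ pairs in one matching with $\sum_{l\in S}\langle D_l,x\rangle^2\le\theta^2$. There are at most $n2^n$ choices of $S$; fix one.

Condition on the columns not covered by $S$, and on the sums $W_{\cdot i}+W_{\cdot j}$ for $\{i,j\}\in S$. This determines $A$ and
$$N=WW^T-\sum_{l\in S}D_lD_l^T\preceq WW^T.$$
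For $l\in S$, the entries $D_l(u)=\pm A_{ul}/(\sqrt2s)$ still have independent fair signs.

Let $\mathcal V$ be the span of the eigenvectors of $N$ with eigenvalue above $4-\theta$. We need only consider conditionings for which $\dim\mathcal V=O(n\theta^{3/2})$ and $A$ obeys the bound above. Since $x^TNx\ge4-2\theta^2$, we have $\operatorname{dist}(x,\mathcal V)^2\le3\theta$.

Fix a small constant $\zeta>0$. Consider the unit vectors that obey the sup-norm bound and lie within $\zeta/4$ of $\mathcal V$. This set contains a $\zeta$-net of size $e^{o(n)}$, determined by the conditioning. Some net point $x'$ has
$$\sum_{l\in S}\langle D_l,x'\rangle^2\le(\theta+3\zeta)^2\le16\zeta^2.$$
So $\langle D_l,x'\rangle^2\le32\zeta^2/q$ for at least half of the pairs in $S$.

Now fix a net point $x'$. We have
$$\sum_l\Big(\sum_uA_{ul}(x'_u)^2-p'\Big)^2\le O(d\ln n)\|x'\|_\infty^2=o(np^2).$$
Thus $\sum_uA_{ul}(x'_u)^2\ge p$ for all but $o(n)$ pairs. For each such pair, $\langle D_l,x'\rangle$ has variance at least $1/(2n)$, and each of its terms is at most $1/\ln n$ standard deviations. By the Berry–Esseen theorem, $\langle D_l,x'\rangle^2\le32\zeta^2/q$ has probability at most $C\zeta/\sqrt\gamma$.

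These events are independent over $l$. The total failure probability is therefore at most
$$n2^n\cdot e^{o(n)}\cdot2^n(C\zeta/\sqrt\gamma)^{q/3},$$
which tends to zero for small $\zeta$. ∎

### A.4 Proof of Theorem 4.2

Fix a small $\epsilon>0$, and put $\theta=n^{-\epsilon}$ and $\delta=n^{-2/5+\epsilon}$. The scale $\eta=n^{-2/5}$ is admissible. Lemmas A.1–A.3 give $\|W\|\le2+\delta$, and $v(E)\ge2-\delta$ for every minimizer $E$.

With $\bar V=\Pi V$, define
$$\Xi=U^T\big((2+\delta)^2I-WW^T\big)U+(W^TU-2\bar V)^T(W^TU-2\bar V).$$
Both summands are positive semidefinite, and
$$\operatorname{tr}\Xi\le(2+\delta)^2n-4n\,v(E)+4n\le9\delta n.$$

*Few users are bad.* Call $u$ bad if $\|Ue_u\|^2\le\theta^{-4}(n/d+e_u^T\Xi e_u)$. Let $Q=\frac1n\sum_{u\text{ bad}}e_ue_u^T$, so that $\operatorname{tr}Q$ is the fraction of bad users. Since $Q\preceq U^TU/n$,
$$\|Q\|_F^2\le\frac1{n^2}\sum_{u\text{ bad}}\|Ue_u\|^2\le\theta^{-4}\big(1/d+9\delta\|Q\|_F\big).$$
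Hence $\|Q\|_F\le\theta^{-2}d^{-1/2}+9\theta^{-4}\delta$.

Let $P$ project onto the left singular vectors of $W$ with singular value at least $2-\delta/\theta$. Its rank is $r=O(n^{2/5+3\epsilon})$ by (1). The bound on $\operatorname{tr}\Xi$ gives $\|(I-P)U\|_F^2\le3\theta n$. Splitting the trace between the row space of $PU$ and its orthogonal complement gives
$$\operatorname{tr}Q\le\sqrt r\,\|Q\|_F+3\theta.$$
This is $o(1)$ for small $\epsilon$, because $\alpha>2/5$.

*The other users have few near-ties.* If $u$ is not bad, put $x=Ue_u/\|Ue_u\|$. The entries of $Ue_u$ lie in $[-1,1]$, so
$$\|x\|_\infty\le\theta^2\sqrt p,\qquad\|W^Tx\|^2\ge4-\theta^4,\qquad\Big\|W^Tx-\frac{2\bar Ve_u}{\|Ue_u\|}\Big\|\le\theta^2.$$
At most $16\theta^2n$ coordinates of the last difference exceed $\theta/(4\sqrt n)$ in absolute value. Also $(\bar Ve_u)_i-(\bar Ve_u)_j=y_{ui}-y_{uj}$. By Lemma A.5, all but $o(n^2)$ pairs $(i,j)$ satisfy
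$$|y_{ui}-y_{uj}|\ge\frac{\theta\|Ue_u\|}{4\sqrt n}\ge\frac{n^\epsilon}{4\sqrt d}.$$
Lemma A.4 completes the proof. ∎

### A.5 Proof of Theorem 4.3

(a) The loss is affine in the Gram matrix, so it is minimized at an extreme point of the feasible set. There are $2n$ diagonal constraints, so the rank $r$ of an extreme point satisfies $r(r+1)/2\le2n$ [9]. Thus $r\le2\sqrt n$.

The optimal value is concave in $w$, hence differentiable almost everywhere. At a point of differentiability the optimal Gram matrix is unique. It therefore suffices to show that all embeddings of dimension $\lfloor2\sqrt n\rfloor$ are at chance.

The $n^3$ differences $y_{ui}-y_{uj}$ are quadratic polynomials in $O(n^{3/2})$ variables. By Warren's theorem, they have $\exp(O(n^{3/2}\ln n))$ sign patterns. For a fixed pattern, let $a_{ui}=\frac1n\sum_j\operatorname{sign}(y_{ui}-y_{uj})$. Then $|a_{ui}|\le1$, $\sum_ia_{ui}=0$, and
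$$2\,\mathrm{AUC}-1=\frac1m\sum_{u,i}(R_{ui}-p)a_{ui}+O(p).$$
For $t\le1$, Bernstein's inequality shows that the sum exceeds $tnd$ in absolute value with probability at most $2e^{-t^2nd/3}$. Take $t=C(\sqrt n\ln n/d)^{1/2}=o(1)$ and apply a union bound.

(b) Apply the Johnson–Lindenstrauss lemma to the embedding in (3), with target dimension $r=\lfloor\sqrt n\rfloor$, and renormalize. Scores change by $O(\sqrt{\ln n/r})=o(d^{-1/2})$, so the resulting $E$ has $\Delta>0$ on every training triple. Since $r(r+1)/2\le2n$, a small generic perturbation preserves this and makes the matrices $e_xe_x^T$ span all symmetric $r\times r$ matrices.

Let $P$ project onto the column space of $E$, and set $w_{xy}=P_{xy}$. For a feasible Gram matrix $X$, the loss is a constant plus $\langle I-P,X\rangle$. Its minimizers therefore have the form $EQE^T$. The unit diagonal and the spanning property force $Q=I$.

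So the optimal Gram matrix is unique. By compactness, the minimizers for all nearby weights are close to it, and they keep $\Delta>0$ on every training triple. ∎

### A.6 Proof of Theorem 4.4 for $\alpha<4/7$

On $[-2,2]$ we have $-1\le\ell'\le-1/10$ and $1/10\le\ell''\le1/4$. Hence
$$\ell(\mu)+\tfrac1{20}\operatorname{Var}\Delta\le\mathcal L_{\rm BPR}\le\ell(\mu)+\tfrac18\operatorname{Var}\Delta.$$
The embedding in (3) has mean margin $\mu^\circ=(2+o(1))/\sqrt d$ and variance $o(1/d)$. By Lemma A.2, every embedding has $\mu\le\mu^\circ+o(1/d)$. A minimizer also satisfies
$$\ell(\mu)+\tfrac1{20}\operatorname{Var}\Delta\le\ell(\mu^\circ)+o(1/d).$$
Together these force $\operatorname{Var}\Delta=o(1/d)$ and $\mu=\mu^\circ+o(1/d)$. Chebyshev's inequality gives $\mathbb P(\Delta\le0)=o(1)$. ∎

### A.7 Proof of Theorem 4.4 for $\alpha>4/7$

We show that the optimal scores are close to a singular-value soft-thresholding of $W$, which has few near-ties.

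Take the admissible scale $\eta=(\sqrt d/n)^{2/5}$. Then $k=n^{(4+3\alpha)/10}$ is polynomially smaller than $d$, and $k\eta=\sqrt d$. Both $n^{-1/2}$ and the error in Lemma A.3(3) are $o(\eta)$.

**Step 1: the limiting scores.** Let $f_*\ge0$ be continuous and compactly supported, with $f_*(t)=(c_0-t)_+$ for $t\ge-1$. Choose $c_0$ so that $c_{f_*}=1/2$. Put $\lambda=2-c_0\eta$ and $X^*=2\eta^{-3/2}f_*(T)$.

If $W=\sum_a\sigma_a\xi_a\chi_a^T$ is the singular value decomposition, the user–item block of $X^*$ is
$$Y^*=\frac n{\sqrt d}\sum_a(\sigma_a-\lambda)_+\,\xi_a\chi_a^T.$$
Thus $W^*=W-\sqrt d\,Y^*/n$ has norm at most $\lambda$.

Fix $\epsilon\in(0,1)$. From now on, the constants in $O(\cdot)$ do not depend on $\epsilon$. The kernels $(2/\pi)\varphi_b$ form an approximate identity with tails $O(b^3t^{-4})$. Convolving with $f_*$, taking a Riemann sum and rescaling gives a profile $f$ with
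$$c_f=1/2,\qquad |f(t)-f_*(t)|\le\epsilon(1+t^2)^{-2}.$$
Let $X$ and $E^\circ$ be given by Lemma A.3. For large $n$, we have $|X-X^*|\preceq3\epsilon\eta^{-3/2}(1+T^2)^{-2}$. By (1) and Lemma A.3,
$$X^*_{xx}=1+O(\epsilon),\qquad\|Y^*\|_F=O(n/\sqrt k),\qquad\|Y^\circ\Pi-Y^*\|_F=O(\epsilon n/\sqrt k),\tag{4}$$
$$v(E^\circ)=2-\tfrac1{2n}\operatorname{tr}((2-H)X^*)+O(\epsilon\eta)=2-O(\eta).$$
In (4), normalizing the rows costs $o(n/\sqrt k)$, and inserting $\Pi$ costs at most $\|Y^\circ\|=o(n/\sqrt k)$.

Since $\sqrt d\,\|Y^*\|_F^2/n^2=\frac1{2n}\operatorname{tr}((H-\lambda)X^*)$, it follows that
$$\tfrac1n\langle W^*,Y^\circ\Pi\rangle=2-(2-\lambda)\tfrac{\operatorname{tr}X^*}{2n}+O(\epsilon\eta)=\lambda+O(\epsilon\eta).\tag{5}$$

**Step 2: every minimizer is close to $Y^*$.** Let $E$ be a BPR minimizer. Let $\Delta,\Delta^\circ,\Delta^*$ be the score differences of $Y,Y^\circ,Y^*$. Write $\ell(t)=\ln2-t/2+h(t)$, where $h(t)=\ln\cosh(t/2)$ lies between $t^2/20$ and $t^2/8$ on $[-2,2]$.

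Choose $\Lambda=n^c/\sqrt k$, with $c>0$ so small that $\Lambda/\sqrt d$ and $\Lambda^3$ are polynomially smaller than $1/k$. Let $\hat h$ agree with $h$ on $[-\Lambda,\Lambda]$ and continue along its tangents. Then $\hat h$ is convex and $\Lambda$-Lipschitz, and $\hat h\le h$.

By Lemma A.3(2), $|\Delta^\circ|\le\Lambda/2$ everywhere. Lemma A.4 applied to $\hat h$, together with (4), gives
$$\mathbb Eh(\Delta^\circ)\le(1+o(1))\mathbb E_1\hat h(\Delta^\circ)\le\mathbb E_0h(\Delta^\circ)+o(1/k)=O(1/k).\tag{6}$$
By Lemma A.2, $\mu(E)\le\mu(E^\circ)+O(1/k)$. Comparing the losses of $E$ and $E^\circ$ now gives
$$\mathbb E\Delta^2=O(1/k),\qquad |v(E)-v(E^\circ)|=O(\eta).$$

For each user, $\mathbb E[\Delta^2\mid u]$ bounds both the variance of the scores over $\mathcal N_u$ and their variance over all items. The first bound shows that triples with $j\in\mathcal N_u$ contribute $O(p/k)$ to $\mathbb E_1\hat h(\Delta)$. The second gives $\|Y\Pi\|_F=O(n/\sqrt k)$. So Lemma A.4 yields
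$$\mathbb Eh(\Delta)\ge\mathbb E_0\hat h(\Delta)-o(1/k).\tag{7}$$

We have $h'(t)=t/4+O(|t|^3)$ and $h''\ge1/10$ on $[-\Lambda,\Lambda]$. Hence, pointwise,
$$\hat h(\Delta)\ge h(\Delta^\circ)+\tfrac14\Delta^\circ(\Delta-\Delta^\circ)+\tfrac1{20}\min\{(\Delta-\Delta^\circ)^2,1/k\}-O(\Lambda^3).\tag{8}$$

Put $Z=(Y-Y^\circ)\Pi$, so that $\|Z\|_F=O(n/\sqrt k)$. By (4) and Lemma A.2,
$$\mathbb E_0[\Delta^\circ(\Delta-\Delta^\circ)]=\frac{2\langle Y^\circ\Pi,Z\rangle}{n^2}=\frac{2\langle Y^*,Z\rangle}{n^2}+O(\epsilon/k),$$
$$\mu(E)-\mu(E^\circ)=\frac{\langle W,Z\rangle}{n\sqrt d}+o(1/k).$$
Combining these with (6)–(8),
$$0\ge\mathcal L_{\rm BPR}(E)-\mathcal L_{\rm BPR}(E^\circ)\ge-\frac{\langle W^*,Z\rangle}{2n\sqrt d}+\frac1{20}\mathbb E_0\min\{(\Delta-\Delta^\circ)^2,1/k\}-O(\epsilon/k).$$

Now $\langle W^*,Y\Pi\rangle\le\lambda n$, so (5) gives $\langle W^*,Z\rangle\le O(\epsilon\eta n)$. Since $\eta/\sqrt d=1/k$, we conclude that $\mathbb E_0\min\{k(\Delta-\Delta^\circ)^2,1\}=O(\epsilon)$. By (4), the same holds with $\Delta^*$ in place of $\Delta^\circ$. As $\epsilon$ was arbitrary,
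$$\mathbb E_0\min\{k(\Delta-\Delta^*)^2,1\}=o(1)\tag{9}$$
uniformly over all minimizers.

**Step 3: few near-ties.** Row $u$ of $Y^*$ is $W^Tx_u$, where
$$x_u=\frac n{\sqrt d}\sum_{a:\,\sigma_a>\lambda}\frac{\sigma_a-\lambda}{\sigma_a}\,\xi_a(u)\,\xi_a.$$
This vector lies in the span of the $\xi_a$ with $\sigma_a>\lambda$. Hence $\|W^Tx_u\|\ge\lambda\|x_u\|$, and $\|x_u\|_\infty=O(\sqrt{k/n})\|x_u\|$ by (1). Its $u$-th entry is at least $X^*_{uu}/3\ge1/4$. Therefore $\|x_u\|\ge c_1\sqrt{n/k}$ for a constant $c_1>0$.

Since $k/d$ is polynomially small, Lemma A.5 applies to each $x_u/\|x_u\|$. For any $\theta\to0$ with $\theta\ge1/\ln n$, it gives
$$\mathbb P_0(|\Delta^*|\le c_1\theta/\sqrt k)=o(1).$$
If $\theta$ tends to zero slowly enough, (9) then gives $\mathbb P_0(|\Delta|\le c_1\theta/(2\sqrt k))=o(1)$. This threshold is polynomially larger than $1/\sqrt d$, so Lemma A.4 gives $\mathrm{AUC}=1/2+o(1)$. ∎
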